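# On Optimal Tie-Breaking in Bitcoin When Miners Do Not Relay Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miners earn nothing by relaying each other's blocks, yet analyses of Bitcoin's incentives usually assume that a block released to one miner reaches all of them. We drop this assumption and ask when it is an equilibrium for every miner to send its own blocks to everyone and to accept incoming blocks at once. We study a complete network of at least three miners with no physical latency. Miners follow the longest-chain rule, but adaptively choose when to send each block to each peer and when to accept each incoming block. Under Bitcoin's first-seen rule, prompt propagation is not an equilibrium for any hashrate distribution. Under every tie-breaking rule that ignores miners' identities, a miner with more than $1-1/\sqrt2\approx29.3\%$ of the hashrate profits by disconnecting from a sufficiently small miner. We then construct a rule, using unforgeable timestamps, under which no sending and accepting strategy is profitable up to this share. Hence $1-1/\sqrt2$ is exactly the best threshold that such rules can achieve in this model.

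**Index Terms:** Bitcoin, incentive design, block propagation, tie-breaking rules, Nash equilibrium

## I. Introduction

A permissionless system such as Bitcoin [2] can count only on behavior that its participants find profitable. Block propagation asks three things of a miner: to send its own blocks, to accept those of others, and to relay them onward.

Maeda, Sakurai, Nakai, and Shudo [1] examined all three tasks to first order in the propagation delays. They found that relaying is never rewarded under the three standard tie-breaking rules. They also found that, under the first-seen rule, every non-majority miner wants to send and accept blocks quickly. They concluded that this rule gives the strongest propagation incentives, at some cost in fairness.

These two findings are in tension. The second is derived under a triangle inequality on delays, called Cond. B in [1], whose removal is left there as future work. It is relaying that enforces this inequality. If nobody relays, a miner can send a block to some competitors and keep it from others. Standard mining games [3], [4], [5], [7] omit this option, because a block there is either private or public.

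We therefore ask which tie-breaking rule sustains propagation without relaying, and up to what miner size. We work in a complete network with no physical latency, so that every delay is a strategic choice. A miner is *prompt* if it immediately sends its own blocks to everyone, immediately accepts incoming blocks, and does not relay. The *threshold* of a rule is the largest cap on hashrate shares under which promptness is always a Nash equilibrium. A deviating miner may use any adaptive policy for sending and accepting blocks, but mines on a longest chain that it has accepted.

**Main Theorem.** *In this game, defined in Section IV, every anonymous tie-breaking rule has threshold at most*
$$\alpha^*=1-1/\sqrt2\approx0.2929 .$$
*An explicit anonymous rule that uses unforgeable timestamps has threshold exactly $\alpha^*$. The first-seen and last-generated rules have threshold $0$.*

*Contributions:*

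- We show that, under the first-seen rule, every miner profits by withholding its blocks from any one miner that is no larger than itself. We compute the gain exactly. The remaining miners also gain, so none of them wants to relay the missing blocks (Theorem 1).
- We give one deviation that defeats all anonymous rules above $\alpha^*$, including randomized and history-dependent rules and rules with perfect timestamps (Theorem 2).
- We construct the *fresh-lottery rule* and prove that it deters every adaptive propagation strategy up to $\alpha^*$, whether or not the other miners relay (Theorem 3). This is the main technical result.

## II. Bitcoin

Every block other than the genesis block names a parent, so the blocks form a tree. The *chain* of a block $B$ is its path from the genesis block, and its *height* $\mathrm{ht}(B)$ is the length of that path. A miner works on a highest block that it knows, called its *tip*. Blocks outside the longest chain are *stale* and earn nothing. Difficulty adjustment fixes the long-run payout rate, so a miner's revenue is proportional to its share of the longest chain.

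When several known blocks have the greatest height, a *tie-breaking rule* selects the tip. The first-seen rule selects the earliest arrival. The random rule [3] selects uniformly. The last-generated rule [8] selects the most recently generated block, and requires trustworthy timestamps.

## III. Related Work

The closest work is [1], which supplies both our question and the division into outbound, inbound, and relay delays. Mao and Venkatakrishnan [9] and Lu and Zhang [10] identified settings in which worse connectivity or slower blocks raise revenue. Babaioff et al. [11] studied the lack of an incentive to relay transactions.

The idea of keeping blocks from part of the network is not new. Nayak et al. [13] combine strategic mining with an eclipse attack, in which the attacker controls a victim's connections. Our deviator controls only its own links. Yu et al. [14] share partial blocks in order to recruit miners to a private branch. Todd [12] argued informally that large miners may prefer limited publication, and obtained the figure 29.2% from a short race calculation. That number agrees with $\alpha^*$, but the calculation neither compares tie-breaking rules nor establishes an equilibrium.

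A second line of work studies the timing of publication. Eyal and Sirer [3] introduced selfish mining, and Sapirshtein et al. [4] computed optimal variants. Kiayias et al. [5] proved honest mining optimal up to a share of $0.308$ in a two-branch game with public release. Sakurai et al. [6] recently gave near-tight bounds on the threshold for honest mining in terms of tie parameters. Mueller-Frank et al. [7] obtain an equilibrium for all shares below $1/2$, with public release, by departing from the longest-chain rule. We keep that rule, let miners choose their recipients, and optimize over all anonymous tie-breaking rules.

Our construction borrows unforgeable timestamps from Heilman [8]. Resolving ties by block hashes appears, for example, in [15]. The use of a potential function to exclude adaptive deviations follows [5]. Our potential must also track how far behind each honest miner is.

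## IV. Model

*Blocks.* Let $V$ be a finite set of at least three miners, with shares $\alpha_i>0$ summing to one. Blocks are generated at the points of a Poisson process. Each is generated by miner $i$ with probability $\alpha_i$, independently of everything else, and extends that miner's tip. A block $B$ carries its true generation time and an independent label $u(B)$, uniform on $[0,1]$, which models its hash. Its generator sees the label before sending the block.

*Clients.* Each miner runs a client that holds the miner's own blocks and the blocks that it has accepted. The client mines on a highest block that it holds. As in [1], it never leaves its own block for another block of the same height.

A tie-breaking rule may use the client's entire history, including generation times, arrival times, and labels, as well as independent randomness. It is *anonymous* if it does not use which other miner generated or delivered a block. The three rules of Section II are anonymous.

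*Strategies.* Any miner can send a block to any other miner, and delivery is instantaneous. A block is always sent and accepted together with its ancestors. A *propagation strategy* decides when to send each block to each miner and when to accept each received block. It may be randomized and may depend on everything observed so far, including identities. Selfish mining and the inbound and outbound delays of [1] are examples.

The *prompt* strategy sends each of the miner's own blocks to everyone at the instant of generation, accepts everything on arrival, and sends nothing else.

*Rewards.* After $t$ blocks, fix a longest chain. Let $S_t$ be the number of stale blocks and $S_t^i$ the number of those generated by $i$. Let $N_t^i$ be the number of blocks generated by $i$. The utility of $i$ is the expectation of
$$r_i=\limsup_{t\to\infty}\frac{N_t^i-S_t^i}{t-S_t}.$$
Our results hold for every choice of longest chain. If all miners are prompt, then $r_i=\alpha_i$ almost surely. In general,
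$$\frac{N_t^i-S_t^i}{t-S_t}-\alpha_i=\frac{(N_t^i-\alpha_it)+(\alpha_iS_t-S_t^i)}{t-S_t}. \tag{1}$$
In particular, if $S_t/t\to\varphi$ and $S^i_t/t\to\varphi_i$, then
$$r_i-\alpha_i=\frac{\alpha_i\varphi-\varphi_i}{1-\varphi}. \tag{2}$$
Thus creating forks pays exactly when the deviator owns less than a fraction $\alpha_i$ of the stale blocks.

The *threshold* of a rule is the supremum of all $\bar\alpha>0$ such that the all-prompt profile is a Nash equilibrium whenever $\max_i\alpha_i\le\bar\alpha$. It is $0$ if there is no such $\bar\alpha$.

## V. Incentives under the Existing Rules

In this section and the next, $i$ is the deviator and $k$ is its target. All other miners are *third parties*. Every miner except $i$ is prompt. Write $p=\alpha_i$, $v=\alpha_k$, and $q=1-p-v>0$.

### A. Outbound Strategy

Miner $i$ *excludes* $k$ if it never sends anything to $k$ and is otherwise prompt.

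**Theorem 1.** *Let $x=(1-\sqrt{1-4pv})/2$. Under the first-seen rule, if $i$ excludes $k$, then almost surely*
$$r_i-p=\frac{x\,\bigl(p-v+(1-2p)x\bigr)}{(1-x)(1-2x)},\qquad r_j=\frac{\alpha_j}{1-x}\quad(j\ne i,k). \tag{3}$$
*The gain is positive whenever $v\le p$. Hence the all-prompt profile is not a Nash equilibrium for any hashrate distribution.*

*Proof.* Miner $i$ and the third parties hold every block. Let $\ell\ge0$ be the height of $i$'s tip minus that of $k$'s tip. A block by $i$, by $k$, or by a third party moves $\ell$ to $\ell+1$, $\max(\ell-1,0)$, or $0$, respectively.

This ergodic chain has stationary tail $\Pr[\ell\ge m]=\eta^m$, where $\eta\in(0,1)$ solves $\eta=p+v\eta^2$. Since $x(1-x)=pv$, we have $\eta=x/v$. A block fails to increase the maximum height exactly when $k$ generates it while $\ell\ge1$. Hence $\varphi=v\eta=x$.

Such a block competes with a block of $i$. Third parties side with $i$ in every tie, because $i$ reached the tied height first. So $i$ loses its block exactly when $k$ gains $\ell$ further net steps before the next third-party block. This has probability $\zeta^\ell$, where $\zeta=x/p$ is the smaller root of $\zeta=v+p\zeta^2$. Using $\eta\zeta=x/(1-x)$,
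$$\varphi_i=v\sum_{\ell\ge1}(1-\eta)(\eta\zeta)^\ell=\frac{x(v-x)}{1-2x}.$$
Third-party blocks never become stale. Equation (2) now gives (3).

If $v\le p<1/2$, the numerator in (3) is positive. If $p\ge1/2$, it is positive because $p-v>2p-1\ge(2p-1)x$. ∎

For example, a miner with share $0.30$ raises its revenue by about 3.1% by excluding a miner with share $0.15$. Any third party could stop the deviation by relaying immediately. Doing so would lower its own share from $\alpha_j/(1-x)$ to $\alpha_j$.

The effect is also present with positive latency in the first-order model of [1]. Let $T$ be the block interval, let all delays between distinct miners equal $d$, and add $\delta$ to the delay from $i$ to $k$. The general reward formula in the appendix of [1], evaluated without Cond. B, changes $(r_i-p)/p$ by
$$\frac vT\bigl[(p-v)\delta-q\min(\delta,d)\bigr].$$
For $\delta\le d$, Cond. B holds and the slope is $v(2p-1)/T$, as in [1]. For $\delta>d$, the slope is $v(p-v)/T$.

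### B. Inbound Strategy

Miner $i$ *holds back* $k$ if it acts as follows. Whenever all miners share a tip and $k$ extends it, $i$ postpones accepting that block until the next block is generated. Otherwise it is prompt.

A fork arises if the next block is $i$'s, and the block after that resolves it. Suppose that third parties mine on the younger of the two blocks with probability $\gamma$. Then $\varphi>0$ and
$$\varphi_i=\bigl(v+q(1-\gamma)\bigr)\varphi. \tag{4}$$
The last-generated rule has $\gamma=1$, so holding back is profitable whenever $v<p$. This agrees with the inbound condition in [1], and shows that this rule has threshold $0$.

## VI. A Limit for All Anonymous Rules

Favoring the older block invites exclusion, while favoring the younger block invites holding back. Combining an outbound and an inbound deviation gives a strategy whose payoff does not depend on the rule at all.

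Miner $i$ *disconnects* from $k$ if it sends nothing to $k$, accepts nothing directly from $k$, and is otherwise prompt.

**Theorem 2.** *For every $p\in(\alpha^*,1)$ there is $v_0>0$ such that, under every anonymous rule, a miner with share $p$ strictly profits by disconnecting from a miner with share $v<v_0$. Hence every anonymous rule has threshold at most $\alpha^*$.*

*Proof.* Third parties hold every block. A third-party block is therefore higher than all earlier blocks, and every miner adopts it. These blocks divide the execution into cycles.

Within a cycle, $i$ and $k$ build separate branches on a common root. Their lengths are $(a,b)$ with probability $\binom{a+b}{a}p^av^bq$. The cycle produces $\min(a,b)$ stale blocks. They belong to $i$ if $a<b$ and to $k$ if $a>b$.

We claim that $i$ loses with probability exactly $1/2$ given $a=b\ge1$. Condition on the earlier cycles, the times and labels of the blocks in this cycle, the identity of the third party that closes it, and the randomness of the rule. What remains random is which of $i$ and $k$ generated each of the other blocks.

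Exchange $i$ and $k$ in this assignment. The probability is unchanged, because $a=b$. The closing miner sees the same tree, with the same times and labels, so by anonymity it extends the same branch. That branch belongs to $i$ in exactly one of the two assignments. This proves the claim.

As $v\to0$ with $p$ fixed, cycles with $b\ge2$ contribute $O(v^2)$ to the expected stale counts. The expected number of stale blocks per cycle is therefore
$$vq\sum_{a\ge1}(a+1)p^a+O(v^2)=vq\Bigl(\frac1{(1-p)^2}-1\Bigr)+O(v^2).$$
The expected number belonging to $i$ is $\tfrac12\cdot2pvq+O(v^2)$.

The exact expectations depend on neither the rule nor the earlier cycles, and cycle lengths are geometric. The strong law for martingale differences thus shows that $\varphi$ and $\varphi_i$ exist almost surely. Since a cycle has mean length $1/q$,
$$p\varphi-\varphi_i=pvq^2\Bigl(\frac1{(1-p)^2}-2\Bigr)+O(v^2).$$
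For $p>1-1/\sqrt2$, this is positive when $v$ is small. To bound the threshold, divide the remaining hashrate among small miners. ∎

## VII. An Optimal Tie-Breaking Rule

### A. The Fresh-Lottery Rule

From now on, $\alpha$ without a subscript denotes the constant $\alpha^*$. Set
$$\beta=1-\alpha=\frac1{\sqrt2},\qquad \rho=\frac\alpha\beta=\sqrt2-1,$$
$$\lambda_L=\beta+(1-\rho)(L-1),\qquad \gamma_L=\frac{\rho}{\lambda_L}\qquad(L\ge1).$$
Thus $\gamma_1=2-\sqrt2\approx0.586$ and $\gamma_2\approx0.320$.

Let $A$ and $B$ be distinct blocks of equal height, with $A$ generated first. Their *branches* are the parts of their chains after the last common block. Let $L$ be the common length of the branches. We define which block *prevails* by induction on $L$.

- $B$ is *barred* if $L\ge2$, the parent of $B$ was generated before $A$, and the parent of $A$ prevails over the parent of $B$.
- $B$ prevails if it is not barred and $u(B)\le\gamma_L$. Otherwise $A$ prevails.

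Every miner that holds both blocks computes the same outcome.

A block is *fresh* for a miner if its client obtained the block at the instant of generation. When a client accepts a block of the same height as its tip, it applies the first of these clauses that fits.

1. If it generated one of the two blocks, it selects that block.
2. If exactly one of the two branches consists entirely of fresh blocks, it selects that branch.
3. It selects the block that prevails.

This rule is anonymous. Clause 2 denies a withheld block the support of the miners from which it was withheld. The lottery gives an excluded miner a chance to defeat the excluder's block. Barring and the decay of $\gamma_L$ keep a miner that has fallen behind from profiting through further lotteries.

### B. Incentive Compatibility

**Theorem 3.** *Suppose that clients use the fresh-lottery rule and that $\alpha_i\le\alpha^*$. Let all other miners be prompt, except that they may also relay blocks in any way. Then, for every propagation strategy of $i$, almost surely*
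$$\limsup_{t\to\infty}\frac{\alpha^*S_t-S_t^i}{t}\le0, \tag{5}$$
*and $r_i\le\alpha_i$.*

No condition is imposed on the shares of the other miners. By (1) and (5), each stale block that a deviation causes costs the deviator at least $\alpha^*-\alpha_i$ block rewards in the long run, relative to its fair share. Theorems 1–3 and (4) together prove the Main Theorem.

The proof is in the appendix. It assigns to each state a *risk* $R$, which accounts for the deviator's unsettled blocks and for the honest work that it can still waste. With $O$ the number of blocks that the deviator has abandoned, $\alpha S-O-R$ is a supermartingale. The main difficulty arises when the deviator is ahead, because it can then keep different miners at different heights.

## VIII. Design Implications of Tie-Breaking Rules

### A. The Bias Is Forced

Say that a rule has *bias* $\gamma$ if a third party, given two sibling blocks that are both fresh, mines on the younger with probability $\gamma$ regardless of the past.

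**Proposition 4.** *A rule with bias $\gamma$ and threshold $\theta\in(0,1)$ satisfies*
$$\frac{\theta}{(1-\theta)^2}\le\gamma\le1-\frac{\theta}{1-\theta}.$$
*In particular, $\theta=\alpha^*$ forces $\gamma=2-\sqrt2$. If the rule selects the later-arriving sibling with probability $\gamma$ whether or not the blocks are fresh, then $\theta\le0.258$.*

*Proof.* Under exclusion, the process $\ell$ of Theorem 1 does not depend on the rule, so $\varphi=x=pv+O(v^2)$. Ties of length one arise at rate $vp(1-p)+O(v^2)$. The next block resolves such a tie against $i$ with probability $(1-p)\gamma+O(v)$. Every other loss needs two blocks by $k$ between consecutive third-party blocks. Hence
$$p\varphi-\varphi_i=pv\bigl(p-(1-p)^2\gamma\bigr)+O(v^2).$$
Letting $v\to0$ and then $p\uparrow\theta$ gives the lower bound on $\gamma$. The same limits in (4) give the upper bound. At $\theta=\alpha^*$, both bounds equal $2-\sqrt2$.

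For the last claim, take the other miners to be small. Eyal and Sirer [3] show that, if a fraction $\gamma$ of honest hashrate supports a block released to create a tie, then selfish mining is profitable for $(1-\gamma)/(3-2\gamma)<p<1/2$. At $p=0.258$, this covers $\gamma>0.467$, while exclusion covers $\gamma<0.468$. ∎

### B. Comparison of the Rules

The table compares the hashrate caps under which no miner wants to delay. The entry $1/4$ follows from the result of [3] just stated.

| Rule | Small fixed delays, Cond. B [1] | Adaptive strategies, no relaying |
|---|---|---|
| First-seen | $1/2$ | $0$ |
| Random | $1/3$ | at most $1/4$ |
| Last-generated | $0$ | $0$ |
| Fresh-lottery | not considered | $1-1/\sqrt2$ |

The advantage of the first-seen rule thus depends on someone providing unrewarded relaying.

The trade-off with fairness changes as well. Consider honest two-block forks in the first-order model of [1], and count blocks that arrive within the physical delay as fresh. Third parties then choose the older block with probability $1-\gamma_1=\rho$. The reward formula of [1] is affine in this probability. Our rule's rewards are therefore the mixture of the random and last-generated rewards with weights $2\rho$ and $1-2\rho$.

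By the comparisons in [1, Sec. VIII], a small miner's inbound or outbound disadvantage widens the reward gap strictly less under this mixture than under the first-seen rule. Without relaying, the fresh-lottery rule improves on the first-seen rule both in its threshold and in this measure of fairness.

## IX. Limitations

First, the theorems assume zero physical latency, and Theorem 3 assumes exact, unforgeable timestamps. An implementation would need a tolerance window, whose strategic effects we have not bounded.

Second, deviations concern propagation. The deviator can ignore blocks for as long as it likes, but it does not return to an abandoned branch or mine twice at one height. All blocks carry the same reward.

Third, Theorem 2 concerns anonymous tie-breaking within the longest-chain rule. It does not cover reputation systems, other reward schemes, or fork-choice rules such as that of [7].

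Fourth, we study unilateral deviations and do not claim that the equilibrium is unique. The deployed network also contains non-mining nodes that relay voluntarily. Our negative results describe what mining rewards sustain without that help.

## X. Conclusion

We studied block propagation at zero latency when miners choose their recipients and cannot be expected to relay. The first-seen rule then fails for every hashrate distribution with at least three miners. No anonymous tie-breaking rule has a threshold above $1-1/\sqrt2$, and the fresh-lottery rule attains this value using unforgeable timestamps. Up to that share, prompt direct propagation is an equilibrium without any relaying.

## Appendix: Proof of Theorem 3

Call $i$ the deviator. Call the other miners, their blocks, and the genesis block *honest*. We use the identities
$$\beta\rho=\alpha,\qquad\alpha+\rho=\beta,\qquad\lambda_1-\rho=\alpha,\qquad\lambda_2=1+\alpha,$$
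$$\lambda_L=L-\alpha-(L-1)\rho=\beta\bigl(L-(L-1)\rho^2\bigr).$$

### A. Structure of the Block Tree

Each honest block is higher than all earlier honest blocks, because its generator holds them. Likewise, the deviator's blocks have increasing heights. So each height carries at most one block of each kind, and the stale count $S$ equals the number of heights that carry two blocks.

Let $P$ be the highest honest block, $Q$ the deviator's tip, and $F$ the last common block of their chains. Put $a=\mathrm{ht}(Q)-\mathrm{ht}(F)$ and $h=\mathrm{ht}(P)-\mathrm{ht}(F)$. The $a$ blocks after $F$ on the chain of $Q$ form the *deviator's branch*.

**Lemma 5.** *At all times:*

1. *The deviator's branch contains only its own blocks, and the $h$ blocks after $F$ on the chain of $P$ are honest.*
2. *Every block of the deviator outside the chain of $Q$ is lower than $P$.*
3. *Every honest miner's tip is $P$ or a block of the deviator's branch of height at least $\mathrm{ht}(P)$.*

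*Proof.* Part 3 follows from part 2, since honest miners hold $P$. Parts 1 and 2 hold initially and are preserved by the four events that change $P$ or $Q$.

- A block by the deviator changes $(a,h)$ to $(a+1,h)$.
- An honest block on $P$ gives $(a,h+1)$.
- An honest block on the $j$th block of the deviator's branch gives $(a-j,1)$.
- The deviator accepts an honest block higher than $Q$. This is the only honest block of its height, so by part 1 it lies on the chain of $P$. Then $a$ becomes $0$, and the abandoned blocks are lower than $P$. ∎

### B. The Potential

The following quantities are fractions of the total honest hashrate:

- $y$ is the fraction whose tip is $P$.
- $z_k$, for $k\ge0$, is the fraction whose tip is more than $k$ levels below $Q$.
- $s$ is the fraction for which some block of the deviator's branch is not fresh.

The sequence $z_k$ is nonincreasing. If $a>h$, then $z_k=0$ for $k\ge a-h$, and
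$$y\le z_0\le s, \tag{6}$$
because a miner whose tip is below $Q$ has not received $Q$.

A state is *barred* if $|a-h|=1$ and a new block on the lower of $P$ and $Q$ would be barred against the higher. This does not depend on the new block's label. Put $\sigma=1$ if $a=h\ge1$ and $P$ prevails over $Q$, or if $h=a+1$ and the state is barred. Otherwise put $\sigma=s$.

Let $\kappa=(2\sqrt2-1)/7$ and $c=\alpha+\kappa$. On $[0,1]$ define
$$\psi(z)=\frac{z(3+z)}4,\qquad\chi(z)=(1-z)\Bigl(1-\frac z4\Bigr),$$
$$g(z)=\alpha z+\kappa z^2,\qquad f(z)=\beta g(z)+\alpha cz.$$
The functions $\psi,g,f$ increase and $\chi$ decreases. Also $\psi(1)=1$, $\chi(1)=0$, and $g(1)=f(1)=c$. Set
$$\Phi=g(z_1)+z_2f(z_1)+c\sum_{k\ge2}z_kz_{k+1}.$$
The risk is
$$R=\begin{cases}
0,&a=0,\\
a-(a-1)\rho^{h-a+1}-\alpha\rho\,(1-\psi(\sigma))\,\mathbf 1\{h=a+1\},&h>a\ge1,\\
\lambda_a\psi(\sigma),&h=a\ge1,\\
-\Phi-\alpha y\chi(s)\,\mathbf 1\{\text{barred}\},&a>h.
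\end{cases}$$
In every state $R\le a$. Let $O$ be the number of the deviator's blocks outside the chain of $Q$, and define
$$\Psi=\alpha S-O-R .$$
Initially $\Psi=0$.

Sending or relaying a block after its generation instant cannot increase $\Psi$. Such a delivery is not fresh, so it leaves $s$ and $\sigma$ unchanged, and it can only lower $y$ and the $z_k$. A switch by the deviator to a higher honest block changes $\Psi$ by $R-a\le0$.

It remains to treat the generation of a block, together with its deliveries at that instant. Condition on the history just before the generation. Let $\Delta_{\rm d}$ and $\Delta_{\rm h}$ be the expected changes in $\Psi$ given that the generator is the deviator or is honest, respectively.

**Lemma 6.** *In every state there is $X\ge0$ such that $\Delta_{\rm d}\le X$ and $\Delta_{\rm h}\le-\rho X$.*

The second inequality is equivalent to $\alpha X+\beta\Delta_{\rm h}\le0$. Sections C–E prove the lemma. Primes denote values after the generation. The count $O$ does not change in such a step.

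### C. The Deviator Has No Branch or Is Behind

In these states, all honest miners work on $P$.

*Case $a=0$.* Here $\Delta_{\rm h}=0$, and we take $X=0$. Consider a block by the deviator.

- If $h=0$, the new state is unbarred and has $z_1'=0$. Thus $\Delta_{\rm d}=0$.
- If $h=1$, then $S$ increases by one. With probability $1-\gamma_1$ the new block does not prevail, and $R'=\lambda_1$. Otherwise $R'\ge0$. Thus $\Delta_{\rm d}\le\alpha-(\lambda_1-\rho)=0$.
- If $h\ge2$, then $R'\ge1-\alpha\rho$. Thus $\Delta_{\rm d}\le\alpha-1+\alpha\rho<0$.

For $h>a\ge1$, put $D=h-a$ and $K=(a-1)(1-\rho)\rho^D$.

*Case $D\ge2$.* Direct substitution gives $\Delta_{\rm h}=-\rho K$ and
$$\Delta_{\rm d}\le\alpha-1+a\rho^D+\alpha\rho-(a-1)\rho^{D+1}=K+\rho^D+\alpha\rho-\beta .$$
Since $\rho^2+\alpha\rho=\alpha<\beta$, we may take $X=K$.

*Case $D=1$.* Put $b=\rho(1-\psi(\sigma))$, so that $R=a-(a-1)\rho^2-\alpha b$. Then
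$$\Delta_{\rm h}=-\rho K-\alpha b=-\rho(K+\beta b).$$

A block by the deviator increases $S$ and creates a tie of length $L=a+1$. If the state is barred, then $R'=\lambda_L$ and $b=0$. Otherwise, since $s'\ge s=\sigma$ whatever the deviator sends,
$$\mathbb E R'\ge(1-\gamma_L)\lambda_L+\gamma_L\lambda_L\psi(\sigma)=\lambda_L-b .$$
In both cases,
$$\Delta_{\rm d}\le\alpha+R-(a+1-\alpha-a\rho)+b=(2\alpha-1+\rho)+K+\beta b .$$
The term in parentheses is zero, so we take $X=K+\beta b$.

### D. The Branches Are Tied

Let $a=h=L\ge1$. The honest branch is fresh for every honest miner. So an honest miner works on $Q$ only if the deviator's branch is also fresh for it and $Q$ prevails. Hence $y\ge\sigma$. The next block does not change $S$.

A block by the deviator gives it a lead of one, so $\Phi'=0$. The new state is barred exactly when $Q$ prevailed. In that case $y'\le y$ and $s'\ge s=\sigma$. Therefore
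$$\Delta_{\rm d}\le X:=\lambda_L\psi(\sigma)+\alpha y\chi(\sigma).$$

An honest block on $Q$ gives $R'=0$. An honest block on $P$ has probability $y$ and gives the state $(L,L+1)$. That state is barred exactly when $P$ prevailed. Thus $\sigma'=\sigma$ and
$$R'=\lambda_L/\beta-\alpha\rho(1-\psi(\sigma)).$$

Using $\chi(\sigma)+1-\psi(\sigma)=2(1-\sigma)$, we obtain
$$\alpha X+\beta\Delta_{\rm h}=\lambda_L\psi(\sigma)-y\bigl[\lambda_L-2\alpha^2(1-\sigma)\bigr].$$
The bracket is positive and $y\ge\sigma$, so this is at most
$$\sigma(1-\sigma)\bigl(2\alpha^2-\lambda_L/4\bigr).$$
This is nonpositive, because $2\alpha^2<0.172$ and $\lambda_L/4\ge\beta/4>0.176$.

### E. The Deviator Is Ahead

Let $a>h$, and write $e=\alpha y\chi(s)\mathbf 1\{\text{barred}\}$, so that $R=-\Phi-e$.

*A block by the deviator.* The count $S$ is unchanged. The new lead is at least two, so the new state is unbarred. Also $z'_{k+1}\le z_k$ for all $k\ge0$. Hence
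$$\Delta_{\rm d}\le X:=g(z_0)+z_1f(z_0)+cz_1z_2-g(z_1)-z_2f(z_1)-e . \tag{7}$$
In an unbarred state, $X\ge0$ by monotonicity. In a barred state, $z_1=0$ and $e\le\alpha z_0\le g(z_0)$ by (6), so again $X\ge0$.

*An honest block.* Let its generator's tip be $\ell$ levels below $Q$, so that $\Pr[\ell>k]=z_k$. The count $S$ increases exactly when $\ell\ge1$. If $\ell=0$, then $R'=0$.

If $\ell=1$, the block creates a tie, of some length $L$, in which it is the younger tip. Since $Q$ is not fresh for a fraction at least $z_0$, we have $s'\ge z_0$. If the block is not barred, then
$$\mathbb ER'\ge\gamma_L\lambda_L+(1-\gamma_L)\lambda_L\psi(z_0)\ge\rho+\alpha\psi(z_0). \tag{8}$$

The block is barred only if the state is barred and the block extends $P$. In that case $L\ge2$ and $s'=s$, so by (6)
$$R'\ge(1+\alpha)\psi(s)\ge\psi(s)+\alpha\psi(z_0).$$
This falls short of the right side of (8) by at most
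$$\rho-\psi(s)\le\rho-\tfrac34s\le\rho\bigl(1-\tfrac54s\bigr)\le\rho\chi(s).$$
A block on $P$ has probability $y$. Consequently,
$$\mathbb E\bigl[R'\mathbf 1\{\ell=1\}\bigr]\ge(z_0-z_1)\bigl(\rho+\alpha\psi(z_0)\bigr)-e/\beta . \tag{9}$$

If $\ell\ge2$, the deviator remains ahead. The new state is unbarred, because the new honest block was generated after $Q$. All honest tips are now at most $\ell-1$ levels below $Q$, so $z_k'=z_k\mathbf 1\{\ell>k+1\}$. Using $f\le c$ and $z_k\le1$,
$$\begin{aligned}
\mathbb E\bigl[\Phi'\mathbf 1\{\ell\ge2\}\bigr]&=z_2g(z_1)+z_2z_3f(z_1)+c\sum_{k\ge2}z_kz_{k+1}z_{k+2}\\
&\le z_2g(z_1)+c\sum_{k\ge2}z_kz_{k+1}.
\end{aligned} \tag{10}$$

Since $1/\beta-1=\rho$, inequalities (9) and (10) give
$$\Delta_{\rm h}\le\alpha z_0-(z_0-z_1)\bigl(\rho+\alpha\psi(z_0)\bigr)+z_2g(z_1)-g(z_1)-z_2f(z_1)+\rho e . \tag{11}$$

*Combining the bounds.* Form $\alpha X+\beta\Delta_{\rm h}$ from (7) and (11). The terms in $e$ cancel. The coefficient of $z_2$ is $\alpha cz_1+\beta g(z_1)-f(z_1)=0$. The terms of degree one in $z_0,z_1$ also cancel. This leaves
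$$\alpha X+\beta\Delta_{\rm h}\le\alpha\kappa z_0^2+\alpha z_1f(z_0)-\kappa z_1^2-\alpha\beta(z_0-z_1)\psi(z_0).$$

Put $w=\beta(1-z_0)\in[0,\beta]$. Then $f(z_0)=z_0(c-\kappa w)$ and $\beta\psi(z_0)=z_0(\beta-w/4)$. The right side becomes
$$-\alpha\Bigl(\beta-\kappa-\frac w4\Bigr)z_0^2+\alpha\Bigl(1+\kappa-\bigl(\kappa+\tfrac14\bigr)w\Bigr)z_0z_1-\kappa z_1^2 .$$
This quadratic form is nonpositive provided that
$$\alpha\Bigl(1+\kappa-\bigl(\kappa+\tfrac14\bigr)w\Bigr)^2\le4\kappa\Bigl(\beta-\kappa-\frac w4\Bigr). \tag{12}$$
The left side is convex in $w$ and the right side is affine, so it suffices to check the endpoints. At $w=0$, both sides equal $(20+2\sqrt2)/49$. At $w=\beta$, the left side is less than $0.24$ and the right side exceeds $0.28$. This proves (12) and completes the proof of Lemma 6. ∎

### F. From the Drift to the Reward Share

Since $\alpha_i\le\alpha$, we have $\alpha_i\le(1-\alpha_i)\rho$. By Lemma 6, the conditional expected change in $\Psi$ at each generation is at most
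$$\alpha_iX-(1-\alpha_i)\rho X\le0.$$
All other changes in $\Psi$ are nonpositive.

We next bound the size of the changes at generations. By the definition of $R$, each is at most an absolute constant times $1+a\rho^{\max(h-a,0)}$ in absolute value. This quantity is bounded when $h>3a/2$.

For the other case, let $J_t$ be the largest $j\le t$ such that the deviator generated at least $2j/5$ of the last $j$ blocks. We claim that, between the $t$th block and the next,
$$h\le3a/2\quad\Longrightarrow\quad a\le J_t. \tag{13}$$
Let $G$ be the last honest block on the chain of $Q$, and put $m=\mathrm{ht}(Q)-\mathrm{ht}(G)\ge a$. Since $G$ was generated, the deviator has generated at least $m$ blocks. The honest miners have generated at most $\mathrm{ht}(P)-\mathrm{ht}(G)=m+h-a\le3m/2$. This proves (13).

Because $2/5-\alpha_i>0.1$, Hoeffding's inequality gives $\Pr[J_t\ge j]\le\sum_{m\ge j}\exp(-0.02m)$, uniformly in $t$. Hence $J_t/t\to0$ almost surely, and the changes in $\Psi$ at generations have uniformly bounded second moments. Writing $\Psi_t$ for the value after $t$ blocks, the strong law for martingale differences gives
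$$\limsup_{t\to\infty}\Psi_t/t\le0\quad\text{almost surely}.$$

By Lemma 5, a longest chain ends in $P$ or $Q$, and the blocks counted by $O$ lie on neither chain. There are three cases.

- If $a>h$, then $S_t^i=O$ and $R\le0$.
- If $a<h$, then $S_t^i=O+a$ and $R\le a$.
- If $a=h$, then $S_t^i\ge O$, and $R\le a\le J_t$ by (13).

In every case $\alpha S_t-S_t^i\le\Psi_t+J_t$, which proves (5).

Finally, $t-S_t\ge t/2$, because each height carries at most two blocks. Since $N_t^i/t\to\alpha_i$ almost surely and $\alpha_i\le\alpha$, equations (1) and (5) give $r_i\le\alpha_i$ almost surely. ∎
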